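# Oracle Risk of Early-Stopped Diagonal Linear Networks down to the $\ell_1$ Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a diagonal linear network with vanishing initialization ends at a minimum $\ell_1$-norm interpolant. We show that it first passes through a much better estimator. We consider Gaussian regression with sample size and sparsity proportional to the dimension, and signal laws whose nonzero values can be arbitrarily small. Above the Donoho–Tanner threshold, the early-stopped network agrees with least squares on the true support, to first order in the noise level. Below the threshold, no stopping time is accurate. Both results hold at every depth, with an initialization scale independent of the dimension. For symmetric signal laws, no convex regularizer has this oracle property, however it is tuned. In particular, for Bernoulli–Gaussian signals the network is Bayes-optimal in the low-noise limit and strictly better than every convex regularizer. The mechanism is that the saddle-to-saddle path selects a linear number of false features and later releases almost all of them.

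## 1 Introduction

Overparameterized networks often generalize without an explicit penalty. The usual explanation is implicit bias: training minimizes a hidden regularizer, and the network inherits its statistical properties.

Diagonal linear networks are the standard model in which this regularizer is known. Under vanishing initialization it is the $\ell_1$ norm (Woodworth et al., 2020). The trajectory is also known. Pesme and Flammarion (2023) described it as a sequence of jumps between saddles. Zhao et al. (2026) extended the description to deep and general two-layer diagonal networks, where the endpoint minimizes a weighted $\ell_1$ norm.

These results do not say how well the saddles generalize. With noisy labels, training is stopped before interpolation, and the natural guess is that the result behaves like the Lasso. Better guarantees are known when the data are so plentiful that no false feature is selected before the stopping time. That condition fails when the sample size is a constant multiple of the sparsity.

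In this paper we treat that regime. The $\ell_1$ norm correctly predicts how many samples the network needs. It does not predict the error, which at low noise equals that of an oracle who knows the support.

### 1.1 Contributions

**Oracle Property:** Above the Donoho–Tanner threshold, the early-stopped network attains the oracle risk in the low-noise limit, with the exact constant (Theorem 4.2). The threshold is sharp (Theorem 4.3).

**Separation from Explicit Regularization:** For symmetric signal laws, the entire regularization path of every convex function stays away from the oracle (Theorem 4.4). This includes the network's own implicit regularizer. For Bernoulli–Gaussian signals the separation becomes a strict gap in risk (Corollary 4.5).

**Mechanism:** The saddle-to-saddle path selects linearly many false features (Proposition 6.1), but leaves almost none near the activation threshold (Theorem 6.2).

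## 2 Related Works

**Diagonal Linear Network:** The limiting trajectory was studied by Berthier (2023), Pesme and Flammarion (2023) and Zhao et al. (2026). It is the inverse scale space flow of Burger et al. (2013). Berthier (2025) relates its time average to the Lasso path. Kur et al. (2026) observe numerically that early-stopped iterates track the regularization path of the implicit regularizer. Our results show that this agreement breaks down at low noise and small initialization. Nishiyama and Imaizumi (2025) and García Malaxechebarría et al. (2026) study high-dimensional limits of the dynamics.

**Early Stopping for Sparse Recovery:** Let $k$ be the sparsity and $n$ the dimension. Vaškevičius et al. (2019) and P. Zhao et al. (2022) obtain oracle-type rates for strong signals, and Li et al. (2021) treat deeper networks. Their isometry or incoherence conditions require at least order $k^2$ Gaussian samples. The closest result is that of Osher et al. (2016), who show that the inverse scale space path contains the oracle estimator under an irrepresentable condition. For Gaussian designs that condition needs order $k\log(n-k)$ samples (Wainwright, 2009). Declèves et al. (2026) study stopping the saddle-to-saddle path before spurious activations accumulate. We use $O(k)$ samples and stop after linearly many such activations.

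**Limits of Convex Regularization:** The Lasso risk in our regime is known exactly (Donoho et al., 2011; Bayati and Montanari, 2012). Su et al. (2017) show that the Lasso cannot find almost all true features while selecting almost no false ones, even without noise. Celentano and Montanari (2022) established barriers for broad classes of convex penalties. Theorem 4.4 is an elementary low-noise barrier in that spirit. Wu and Verdú (2012) identified the optimal noise sensitivity. Procedures such as thresholding and refitting are designed to reach the oracle. Our point is that plain gradient flow reaches it.

## 3 Preliminary

**Diagonal Linear Network:** Let $X\in\mathbb R^{m\times n}$ have columns $x_i$, and let $y\in\mathbb R^m$. A network of depth $L\ge2$ has coefficients $\beta_i=a_{i,1}\cdots a_{i,L}$. We run gradient flow on $\frac12\|y-X\beta\|^2$ from
$$a_{i,1}=\dots=a_{i,L-1}=\alpha,\qquad a_{i,L}=0 .$$
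Let $F(u)=\int_0^u(1+v^2)^{-(L-1)/2}\,dv$. We write $\beta_\alpha(t)$ for the coefficients at gradient flow time $t\,\alpha^{2-L}F(1/\alpha)$, and set
$$r_\alpha(t)=y-X\beta_\alpha(t),\qquad \lambda_\alpha(t)=\int_0^t r_\alpha .$$

**Infinitesimal Initialization:** The index $\alpha=0$ denotes the saddle-to-saddle path
$$\dot\lambda_0=r_0=y-X\beta_0,\qquad X^\top\lambda_0\in\partial\|\beta_0\|_1,\qquad\lambda_0(0)=0. \tag{1}$$
This is gradient ascent of $\langle y,\lambda\rangle$ on the polyhedron $\mathcal C=\{\lambda:\|X^\top\lambda\|_\infty\le1\}$.

By Brézis (1973, Theorems 3.1 and 3.2), $\lambda_0$ exists, is unique and is Lipschitz. Its right derivative $r_0(t)$ is the projection of $y$ on the tangent cone of $\mathcal C$ at $\lambda_0(t)$, and $\|r_0\|$ is nonincreasing. Thus $r_0(t)$ depends only on the set of tight constraints. We choose $\beta_0(t)$ as a function of that set too.

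**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_0$ counts nonzero entries. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

## 4 Main Results

**Assumption 4.1 (Sparse Gaussian Regression).** We observe $y=X\beta^*+\xi$, where $m/n\to\delta>0$ and the following are independent:

- $X$ has i.i.d. $N(0,1/m)$ entries.
- $\xi\sim N(0,\sigma^2I_m)$.
- $\beta^*$ has i.i.d. entries from a fixed law $\pi$ with finite second moment and $\rho:=\pi(b\ne0)\in(0,1)$.

We also assume that $W(a):=\pi(0<|b|\le a)$ is positive for every $a>0$.

The standard example is the Bernoulli–Gaussian law, in which an entry is $N(0,1)$ with probability $\rho$ and zero otherwise. Below, constants $c,C>0$ depend only on $(\delta,\pi)$ and may change from line to line.

Let $S$ be the support of $\beta^*$. The *oracle* $\beta^{\rm o}$ is the least-squares estimator supported on $S$. Define $\mathrm{Err}(\beta)=\|\beta-\beta^*\|^2/(\sigma^2n)$. For $\delta>\rho$, standard Wishart asymptotics give
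$$\mathrm{Err}(\beta^{\rm o})\to E^*\quad\text{and}\quad \tfrac1n\operatorname{tr}(X_S^\top X_S)^{-1}\to E^*,\qquad E^*:=\frac{\rho\delta}{\delta-\rho}, \tag{2}$$
in probability. The threshold for noiseless $\ell_1$ recovery (Donoho and Tanner, 2009; Amelunxen et al., 2014) is
$$\psi(\rho)=\inf_{u\ge0}\Big\{\rho(1+u^2)+(1-\rho)\,\mathbb E(|Z|-u)_+^2\Big\}\in(\rho,1),\qquad Z\sim N(0,1).$$

**Summary of Main Results:** At low noise the trajectory passes next to $\beta^{\rm o}$ when $\delta>\psi(\rho)$, and stays far from $\beta^*$ when $\delta<\psi(\rho)$. For symmetric $\pi$, convex regularization paths never pass next to $\beta^{\rm o}$.

### 4.1 The Oracle Property

**Theorem 4.2 (Oracle Property).** *Let Assumption 4.1 hold with $\delta>\psi(\rho)$, and fix $L\ge2$ and $\varepsilon>0$. Take $\tau>0$ small enough, then $\sigma>0$ small enough, then $\alpha\ge0$ small enough, all independently of $n$. Then w.h.p.*
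$$\|\beta_\alpha(\tau/\sigma)-\beta^{\rm o}\|\le\varepsilon\,\sigma\sqrt n .$$
*Moreover, w.h.p. the support of the saddle $\beta_0(\tau/\sigma)$ differs from $S$ in at most $\varepsilon n$ indices.*

**Theorem 4.3 (Sharpness).** *Let Assumption 4.1 hold with $\delta<\psi(\rho)$, and fix $L\ge2$. There are $c,\alpha_0>0$ such that, for every $\sigma\ge0$ and $\alpha\in[0,\alpha_0]$, w.h.p.*
$$\inf_{t\ge0}\|\beta_\alpha(t)-\beta^*\|\ge c\sqrt n .$$

The proofs are in Appendices A.4 and A.5.

### 4.2 Comparison with Explicit Regularization

For a closed convex function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, let $\mathcal P(R)$ be the set of points $\beta$ with $R(\beta)<\infty$ that minimize the training loss over $\{R\le R(\beta)\}$. It contains the penalized estimators for all penalty levels, the constrained estimators for all radii, and the minimum-$R$ interpolants.

**Theorem 4.4 (Convex Barrier).** *Let Assumption 4.1 hold with $\pi$ symmetric and $\delta>\rho$. There are $c_1,\sigma_1>0$ with the following property. For every $\sigma\in(0,\sigma_1]$ and every deterministic sequence of closed convex functions $R_n$, w.h.p. every $\beta\in\mathcal P(R_n)$ satisfies*
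$$\|\beta-\beta^{\rm o}\|>c_1\sigma\sqrt n .$$

The functions $R_n$ need not be separable and may depend on $\pi$, $\delta$ and $\sigma$. The proof is in Appendix A.6.

**Corollary 4.5 (Low-Noise Bayes Optimality).** *Let $\pi$ be Bernoulli–Gaussian and $\delta>\psi(\rho)$. There is $c_2>0$ such that, for every $\varepsilon>0$ and for $\tau,\sigma,\alpha$ chosen small in that order:*

1. *the network satisfies $\mathrm{Err}(\beta_\alpha(\tau/\sigma))\le E^*+\varepsilon$ w.h.p.;*
2. *every estimator $\hat\beta(X,y)$ satisfies $\mathrm{Err}(\hat\beta)\ge E^*-\varepsilon$ w.h.p.;*
3. *every estimator with values in $\mathcal P(R_n)$, for $R_n$ as above, satisfies $\mathrm{Err}(\hat\beta)\ge E^*+c_2$ w.h.p.*

*Proof.* The first claim follows from Theorem 4.2 and (2).

Let $M=X_S^\top X_S$, whose spectrum lies in $[c,C]$ w.h.p. Given $(S,X,y)$, the vector $\beta_S^*$ is Gaussian with mean $\tilde\beta=(M+\sigma^2I)^{-1}M\beta^{\rm o}_S$ and covariance $\Sigma=\sigma^2(M+\sigma^2I)^{-1}$. Extend $\tilde\beta$ by zero outside $S$. Then $\|\hat\beta-\beta^*\|^2$ has conditional mean
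$$Q=\|\hat\beta-\tilde\beta\|^2+\operatorname{tr}\Sigma\ge c\sigma^2n$$
and conditional variance at most $C\sigma^2Q$. By Chebyshev's inequality it equals $(1+o(1))Q$ w.h.p.

We have $\operatorname{tr}\Sigma\ge(1-C\sigma^2)\sigma^2\operatorname{tr}M^{-1}$, which gives the second claim. We also have $\|\tilde\beta-\beta^{\rm o}\|\le C\sigma^2\sqrt n$, so Theorem 4.4 gives the third. ∎

**Remark 4.6 (Size of the Gap).** For the optimally tuned Lasso, the low-noise limit of $\mathrm{Err}$ is $\delta\psi(\rho)/(\delta-\psi(\rho))$ (Donoho et al., 2011; Wu and Verdú, 2012). This diverges at the threshold, while $E^*$ stays bounded. The table evaluates both formulas at $\rho=0.1$, where $\psi(\rho)\approx0.329$.

| $\delta$ | 0.35 | 0.4 | 0.5 | 0.8 |
|---|---|---|---|---|
| Optimally tuned Lasso | 5.4 | 1.8 | 0.96 | 0.56 |
| Early-stopped network | 0.140 | 0.133 | 0.125 | 0.114 |

## 5 Intuition of the Dynamics

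This section is heuristic and is not used in the proofs.

**Selection:** In (1), feature $i$ can be active only when its score $s_i=x_i^\top\lambda_0$ equals $\pm1$. For a false feature $i\notin S$, let $Z_i(t)$ be the score it would have if it were not allowed to activate. This is a Gaussian process of order one, so a constant fraction of the false features reach the threshold.

**Clipping versus Reflection:** Ignore interactions and consider the upper threshold. The Lasso has no memory, and its score is $\min(Z_i(t),1)$. The network's score is reflected:
$$s_i(t)=Z_i(t)-\max_{t'\le t}\,(Z_i(t')-1)_+ .$$
Without noise, the Lasso ends with feature $i$ at the threshold whenever $Z_i(\infty)>1$. The network does so only if $Z_i$ attains its maximum at $t=\infty$. Weaker true features are learned later, and each new batch moves $Z_i$ with a fresh random sign. The maximum is therefore almost never attained at the end.

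**The Stopping Window:** The signal is learned in time of order one, while noise moves the scores at speed of order $\sigma$. For $1\ll t\ll1/\sigma$, almost all true features and almost no false ones are active. The network then performs least squares on nearly the correct support.

## 6 Mechanism Behind the Dynamics

Throughout this section $\delta>\psi(\rho)$.

### 6.1 False Features Are Selected

**Proposition 6.1.** *In Theorem 4.2, take $\varepsilon\le\rho/2$. For large $n$, the expected number of $i\notin S$ that are active in $\beta_0$ at some time in $[0,\tau/\sigma]$ is at least $cn$, with $c$ independent of $\varepsilon$.*

*Proof.* Let $t=\tau/\sigma$. W.h.p. at least $\rho n/3$ scores equal $\pm1$ at time $t$, so $\|\lambda_0(t)\|\ge c\sqrt n$. Condition on $i\notin S$, and let $\lambda'$ solve (1) with column $i$ deleted. It is independent of $x_i$. If $i$ is never active, uniqueness gives $\lambda'(t)=\lambda_0(t)$. The probability of this is at most
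$$\Pr\big(|x_i^\top\lambda'(t)|\le1,\ \|\lambda'(t)\|\ge c\sqrt n\big)+o(1),$$
which is bounded away from one because $x_i\sim N(0,I/m)$. ∎

### 6.2 False Features Are Released

Let $(\bar\lambda,\bar\beta)$ solve (1) with the noiseless labels $X\beta^*$. W.h.p. $\bar\lambda$ stops in finite time at a point $\lambda^\infty$ (Lemma A.6).

**Theorem 6.2 (Release of False Features).** *For every $\kappa>0$ there is $\eta\in(0,1)$ such that, w.h.p.,*
$$\#\{i\notin S:\ |x_i^\top\lambda^\infty|\ge1-\eta\}<\kappa n .$$

The proof, in Appendix A.3, uses two sign constraints on the remaining displacement $w(t)=\lambda^\infty-\bar\lambda(t)$. A score that ends at the threshold must approach it from inside. An active feature can only push its own score inward. The second constraint holds because $\bar\lambda$ integrates the residual, and it has no counterpart on the Lasso path.

If many false scores ended near the threshold, these constraints would force the vectors $X_S^\top w(t)$ to correlate with one fixed vector at many well-separated times. This is impossible, because those vectors are nearly orthogonal.

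## 7 Limitations and Discussion

### 7.1 Limitations

**Low Noise:** Optimality holds to first order as $\sigma\to0$. The strict advantage over convex regularizers holds for every sufficiently small fixed $\sigma$. We make no claim at high noise, and the proof gives no useful numerical values for $\tau$, $\sigma$ or $\alpha$.

**Signal Law:** The condition $W(a)>0$ excludes signals whose nonzero entries are bounded away from zero. We use it to show that learning continues at all time scales, and we do not know whether it is necessary.

**Design and Algorithm:** We treat Gaussian designs, gradient flow and equal initialization across features.

### 7.2 Discussion

**Endpoint versus Trajectory:** Every saddle of (1) has minimum $\ell_1$ norm among vectors with the same fitted values, and so does every Lasso solution. The two paths differ only in which fitted values they visit. By Remark 4.6, that difference can change the risk by an arbitrarily large factor.

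## 8 Conclusion

Early-stopped diagonal linear networks need exactly the sample size of $\ell_1$ minimization, and at low noise they attain the oracle risk. For Bernoulli–Gaussian signals this is Bayes-optimal to first order, and no convex regularizer matches it. The advantage comes from the release of false features along the trajectory.

## A Proof of Theorems

Let $z=\operatorname{sign}(\beta^*)$, with $z_i=0$ outside $S$. Let $P$ be the orthogonal projection onto the complement of the span of $X_S$, and let $r^{\rm o}=y-X\beta^{\rm o}=P\xi$.

We use the following facts without further comment. W.h.p.
$$\|X\|\le C,\qquad\|\beta^*\|\le C\sqrt n,\qquad\|\xi\|\le C\sigma\sqrt n,\qquad|S|\ge\rho n/2 .$$
For fixed $a>0$, w.h.p. the number of $i$ with $0<|\beta_i^*|\le a$ lies between $W(a)n/2$ and $2W(a)n$. Also $W(a)\to0$ as $a\to0$.

### A.1 The Dual Dynamics

If $s\in\partial\|\beta\|_1$ and $s'\in\partial\|\beta'\|_1$, then
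$$(s_i-s_i')(\beta_i-\beta_i')\ge0\quad\text{for every }i. \tag{3}$$
Hence solutions of (1) with labels $y,y'$ satisfy $\frac12\frac d{dt}\|\lambda-\lambda'\|^2\le\langle\lambda-\lambda',y-y'\rangle$, and so
$$\|\lambda(t)-\lambda'(t)\|\le t\|y-y'\|. \tag{4}$$

The next lemma is the usual mirror flow description (Woodworth et al., 2020; Zhao et al., 2026).

**Lemma A.1.** *For $\alpha>0$ there is an odd, continuous, strictly increasing function $q_\alpha$ with $x_i^\top\lambda_\alpha(t)=q_\alpha(\beta_{\alpha,i}(t))$. There are numbers $\chi_\alpha$, with $\chi_\alpha\to\chi_0=0$ as $\alpha\to0$, such that for small $\alpha\ge0$ the vectors $s=X^\top\lambda_\alpha(t)$ and $\beta=\beta_\alpha(t)$ satisfy*
$$s_i\beta_i\ge0,\qquad|s_i|\le1+\chi_\alpha|\beta_i|,\qquad|\beta_i|>\chi_\alpha\ \Rightarrow\ |s_i|\ge1-\chi_\alpha. \tag{5}$$

*Proof.* For $\alpha=0$, (5) follows from (1). Let $\alpha>0$. Gradient flow exists for all time because the loss is smooth and nonnegative. It conserves $a_{i,l}^2-a_{i,L}^2=\alpha^2$ for $l<L$. With $u=a_{i,L}/\alpha$, this gives $\frac{d}{dt}F(u)=F(1/\alpha)\,x_i^\top r_\alpha$ in rescaled time. Therefore
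$$\beta_i=\alpha^Lu(1+u^2)^{(L-1)/2},\qquad x_i^\top\lambda_\alpha=F(u)/F(1/\alpha),$$
which defines $q_\alpha$.

For a fixed coefficient value $b>0$, we have $\alpha u\le b^{1/L}$ and $\alpha u\to b^{1/L}$. Since $F=\operatorname{arcsinh}$ for $L=2$ and $F$ is bounded for $L\ge3$, we get $q_\alpha(b)\to1$.

If $b\le1$, then $q_\alpha(b)\le1$. If $b>1$, then $q_\alpha(b)\le1+(\log b)/F(1/\alpha)$ for $L=2$, and $q_\alpha(b)\le F(\infty)/F(1/\alpha)$ for $L\ge3$. So (5) holds with any fixed $\chi>0$ once $\alpha$ is small. ∎

**Lemma A.2 (Chords Control the Residual).** *Let $\alpha\ge0$ and $0<\Delta\le t$. Put*
$$r_-=\frac{\lambda_\alpha(t)-\lambda_\alpha(t-\Delta)}\Delta,\qquad r_+=\frac{\lambda_\alpha(t+\Delta)-\lambda_\alpha(t)}\Delta .$$
*Then $\|r_\alpha(t)\|\le\|r_-\|$ and $\|r_\alpha(t)-r_+\|^2\le\|r_-\|^2-\|r_+\|^2$.*

*Proof.* Drop the index $\alpha$. The path $\lambda$ is the gradient ascent flow of a concave function. For $\alpha>0$ that function is $\langle y,\lambda\rangle-\sum_i\int_0^{x_i^\top\lambda}q_\alpha^{-1}$. Concavity gives
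$$\langle r(t'),\lambda(t'')-\lambda(t')\rangle\ge\int_{t'}^{t''}\|r\|^2\qquad(t'\le t'').$$
Since $\|r\|$ is nonincreasing, it follows that
$$-\frac d{dt'}\tfrac12\|\lambda(t)-\lambda(t')\|^2\ge(t-t')\|r(t)\|^2 .$$
Integrating over $t'\in[t-\Delta,t]$ proves the first claim.

Taking $(t',t'')=(t,t+\Delta)$ and using Jensen's inequality gives $\langle r(t),r_+\rangle\ge\|r_+\|^2$. Hence $\|r(t)-r_+\|^2\le\|r(t)\|^2-\|r_+\|^2$, and the second claim follows. ∎

### A.2 Geometry of the Design

Let $\mathcal S=\partial\|\beta^*\|_1$. Its support function is $N(h)=\langle z,h\rangle+\|h_{S^c}\|_1$. Let $\mathcal D=\{h:N(h)\le0\}$ and $\mathcal F=\{\lambda:X^\top\lambda\in\mathcal S\}$.

For a closed convex cone $\mathcal K\subset\mathbb R^n$, let $\mathrm{sd}(\mathcal K)$ be the mean squared norm of the projection of a standard Gaussian vector on $\mathcal K$. We use two published results.

- **Gordon (1988).** If $Y$ is a standard Gaussian $m'\times n$ matrix, then with probability at least $1-e^{-u^2/2}$, every $h\in\mathcal K$ satisfies $\|Yh\|\ge\big(\sqrt{m'-1}-\sqrt{\mathrm{sd}(\mathcal K)}-u\big)\|h\|$.
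- **Amelunxen et al. (2014, Propositions 3.1 and 4.5).** The polar cone satisfies $\mathrm{sd}(\mathcal K^\circ)=n-\mathrm{sd}(\mathcal K)$. If $|S|/n\to\rho$, then $\mathrm{sd}(\mathcal D)/n\to\psi(\rho)$.

From here through Appendix A.4, $\delta>\psi(\rho)$ and $\sigma\le1$.

**Lemma A.3.** *There is $c_0\in(0,1)$ such that the following hold w.h.p.*

*(a) For all $h$, $\ \|h\|\le C\big(\|h_{S^c}\|_1/\sqrt n+\|Xh\|\big)$.*

*(b) Some $\lambda^\circ\in\mathcal F$ has $\|\lambda^\circ\|\le C\sqrt n$ and $|x_i^\top\lambda^\circ|\le1-c_0$ for all $i\notin S$.*

*(c) For $\lambda\in\mathcal C$, $\ \operatorname{dist}(\lambda,\mathcal F)\le C(1+\|\lambda\|/\sqrt n)\,\|z_S-X_S^\top\lambda\|$.*

*(d) If $X^\top\lambda\in\partial\|\beta\|_1$, then $\|\beta-\beta^*\|\le C(1+\|\lambda\|/\sqrt n)\,\|X(\beta-\beta^*)\|$.*

*Proof.* The two results above give $\|Xh\|\ge c\|h\|$ on $\mathcal D$. We claim that, for suitable constants $c_0,C_0$,
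$$N(h)+C_0\sqrt n\,\|Xh\|\ge c_0\sqrt n\,\|h\|\qquad\text{for all }h. \tag{6}$$
If $N(h)\le0$, this follows from $N(h)\ge-\sqrt n\|h\|$. Otherwise $h-N(h)z/|S|$ lies in $\mathcal D$, at distance $N(h)/\sqrt{|S|}$ from $h$. So $\|h\|\le C(\|Xh\|+N(h)/\sqrt n)$, which proves (6).

(a) Add (6) for $h$ and $-h$.

(b) Let $\mathcal U=\{X^\top\lambda:\|\lambda\|\le C_0\sqrt n\}$. By (6) and $\|h_{S^c}\|_1\le\sqrt n\|h\|$, the compact convex set
$$\{s:s_S=z_S,\ \|s_{S^c}\|_\infty\le1-c_0\}-\mathcal U$$
has a nonnegative support function. It therefore contains $0$.

(c) By (6), $\mathcal S-\mathcal U$ contains the ball of radius $c_0\sqrt n$. Let $e=z_S-X_S^\top\lambda$, extended by zero, so that $X^\top\lambda+e\in\mathcal S$. If $e\ne0$, choose $\lambda'$ with
$$\|\lambda'\|\le C_0\sqrt n,\qquad X^\top\lambda'-c_0\sqrt n\,e/\|e\|\in\mathcal S .$$
Then $(1-\theta)\lambda+\theta\lambda'\in\mathcal F$ for $\theta=\|e\|/(\|e\|+c_0\sqrt n)$.

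(d) For $h=\beta-\beta^*$, convexity gives $N(h)\le\|\beta\|_1-\|\beta^*\|_1\le\langle\lambda,Xh\rangle$. Now apply (6). ∎

**Lemma A.4 (Dimension-Free Initialization).** *If $\chi_\alpha\le1/2$, then w.h.p., for all $t\ge0$,*
$$\|\lambda_\alpha(t)-\lambda_0(t)\|^2\le C\chi_\alpha(1+t)^3n .$$

*Proof.* For either flow, $\|r\|\le\|y\|\le C\sqrt n$. Hence $\|X\beta\|\le2\|y\|$ and $\|\lambda\|\le t\|y\|$. By (5),
$$|\beta_i|-s_i\beta_i\le\chi_\alpha(1+|\beta_i|). \tag{7}$$
Summing gives $\|\beta\|_1\le2\langle\lambda,X\beta\rangle+n\le C(1+t)n$. Lemma A.3(a) then gives $\|\beta\|\le C(1+t)\sqrt n$.

Write $s_\alpha=X^\top\lambda_\alpha$. By (5) and (7),
$$\tfrac12\tfrac d{dt}\|\lambda_\alpha-\lambda_0\|^2=\langle\beta_\alpha,s_0-s_\alpha\rangle+\langle\beta_0,s_\alpha-s_0\rangle\le\chi_\alpha\big(n+\|\beta_\alpha\|_1+\|\beta_0\|\|\beta_\alpha\|\big).$$
Integrating proves the lemma. ∎

The next lemma says that a vector generated by few features cannot be almost orthogonal to many false features.

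**Lemma A.5.** *For every $\kappa>0$ there is $\nu\in(0,1)$ such that the following holds w.h.p. Suppose that $w\in\mathbb R^m$, that $\gamma$ is supported on $S^c$, and that $B\subset S^c$, with*
$$Pw=-PX\gamma,\qquad\|X_S^\top w\|_0\le\nu n,\qquad|B|\ge\kappa n .$$
*Then $\|\gamma\|_1+\|X_B^\top w\|_1\ge\nu\sqrt n\,\|w\|$.*

*Proof.* Condition on $S$ and let $\zeta\le\kappa/4$. For $U\subset S$ and $G\subset S^c$, each of size at most $\zeta n$, define
$$V_{U,G}=\{w:\ \operatorname{supp}(X_S^\top w)\subset U,\ \ Pw\in\operatorname{span}(PX_G)\}.$$
The map $w\mapsto(X_S^\top w,Pw)$ is injective, so $\dim V_{U,G}\le2\zeta n$. This space depends only on $X_{S\cup G}$.

Condition on $X_{S\cup G}$ and fix a unit vector $w\in V_{U,G}$. For $i\notin S\cup G$, the events $|x_i^\top w|\le a/\sqrt m$ are independent and have probability at most $a$. Take $a=16^{-4/\kappa}$. The probability that at least $\kappa n/4$ of them occur is at most $2^na^{\kappa n/4}=8^{-n}$.

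Otherwise every admissible $B$ contains at least $\kappa n/2$ indices with $|x_i^\top w|>a/\sqrt m$. Then $\|X_B^\top w\|_1\ge2b\sqrt n$, where $b\in(0,1)$ depends only on $\kappa$ and $\delta$.

Fix $C'\ge1$ with $\|X\|\le C'$ w.h.p. The unit sphere of $V_{U,G}$ has a $(b/C')$-net of size at most $(3C'/b)^{2\zeta n}$. Choose $\zeta$ so that this is at most $2^n$. There are at most $2^n$ pairs $(U,G)$. A union bound shows that, w.h.p.,
$$\|X_B^\top w\|_1\ge b\sqrt n\,\|w\|\quad\text{for all }U,G,B\text{ and all }w\in V_{U,G}. \tag{8}$$

Now let $w$ be a unit vector as in the statement, with $\nu\le\zeta$. We may assume $\|\gamma\|_1\le\nu\sqrt n$. The set $G=\{i:|\gamma_i|>\nu/(\zeta\sqrt n)\}$ has size at most $\zeta n$. The part $\gamma'$ of $\gamma$ outside $G$ satisfies $\|\gamma'\|^2\le\nu^2/\zeta$.

The vector $w'=w+PX\gamma'$ lies in $V_{U,G}$ for $U=\operatorname{supp}(X_S^\top w)$. Applying (8) to $w'$ gives
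$$\|X_B^\top w\|_1\ge\big(b-C\nu/\sqrt\zeta\big)\sqrt n,$$
which is at least $\nu\sqrt n$ for small $\nu$. ∎

### A.3 Proof of Theorem 6.2

**Lemma A.6 (The Noiseless Path).** *W.h.p. $(\bar\lambda,\bar\beta)$ equals $(\lambda^\infty,\beta^*)$ after a finite time, where $\lambda^\infty\in\mathcal F$ and $\|\lambda^\infty\|\le C\sqrt n$. Put*
$$w(t)=\lambda^\infty-\bar\lambda(t),\qquad e(t)=X_S^\top w(t).$$
*Then $\|w(t)\|$ is nonincreasing and $\|e(t)\|_\infty\le2$. There are deterministic positive functions $\omega,\ell$, with $\omega(t)\to0$ as $t\to\infty$, such that for each fixed $t>0$, w.h.p.*
$$\|w(t)\|\le\omega(t)\sqrt n,\qquad\|e(t)\|_0\le\omega(t)^2n,\qquad\|e(t)\|\ge\ell(t)\sqrt n. \tag{9}$$

*Proof.* By (3), the distance from $\bar\lambda(t)$ to any point of $\mathcal F$ is nonincreasing. So $\|\bar\lambda(t)\|\le2\|\lambda^\circ\|\le C\sqrt n$. By Lemma A.2 with $\Delta=t$, the residual has norm at most $C\sqrt n/t$. Lemma A.3(d) then gives $\|\bar\beta(t)-\beta^*\|\le C\sqrt n/t$.

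Since $\bar\beta$ takes finitely many values, it equals $\beta^*$ after a finite time. Hence $\lambda^\infty\in\mathcal F$ and $e(t)=z_S-X_S^\top\bar\lambda(t)$.

*Upper bounds.* If $e_i(t)\ne0$, then $z_i\bar\beta_i(t)\le0$, so $|\bar\beta_i(t)-\beta_i^*|\ge|\beta_i^*|$. Counting the entries with $|\beta_i^*|\le t^{-1/2}$ separately gives
$$\|e(t)\|_0\le\big(2W(t^{-1/2})+C/t\big)n .$$
Monotonicity of the distances and Lemma A.3(c) give
$$\|w(t)\|\le2\operatorname{dist}(\bar\lambda(t),\mathcal F)\le C\|e(t)\|\le C\sqrt{\|e(t)\|_0}.$$

*Lower bound.* Let $I=\{i:0<|\beta_i^*|\le a\}$, and let $\lambda'$ solve (1) with labels $\sum_{i\notin I}\beta_i^*x_i$. Changing the signs of columns in $I$ changes neither these labels nor $\mathcal C$, so it does not change $\lambda'$. Given $\beta^*$, the sum $\sum_{i\in I}z_ix_i^\top\lambda'(t)$ therefore has mean zero and variance at most $|I|$. It is at most $|I|/4$ w.h.p.

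By (4), replacing $\lambda'$ with $\bar\lambda$ changes this sum by at most $\|X\|^2ta|I|$. This is at most $|I|/4$ for $a=c/t$ with $c$ small. Thus $\sum_{i\in I}z_ie_i(t)\ge|I|/2$, and
$$\|e(t)\|\ge\sqrt{|I|}/2\ge\sqrt{W(c/t)\,n/8}.\qquad∎$$

We now prove Theorem 6.2. Take $\nu$ from Lemma A.5. Let $\zeta\in(0,\nu)$ be a small constant, fixed at the end, and let $J=\lceil\zeta^{-2}\rceil$. The constants $C$ below do not depend on $\kappa$ or $\zeta$.

**Step 1: Choice of Scales.** Put $K_0=1$. For $l=1,\dots,J$, first choose times $t_{l,1}<\dots<t_{l,J}$ and then a number $K_l\ge K_{l-1}$, so that
$$K_{l-1}\,\omega(t_{l,j})\le\zeta,\qquad\omega(t_{l,j'})\le\zeta^2\ell(t_{l,j})\ \ (j<j'),\qquad1/K_l\le\zeta\,\ell(t_{l,j}). \tag{10}$$
This is possible because $\omega\to0$ and $\ell>0$. Set $\eta=1/(2K_J)$. These choices do not depend on $n$, so w.h.p. (9) holds at all $J^2$ times.

Let $\mathcal A=\{\pm x_i:i\notin S\}$ be the signed false features. For $u\in\mathcal A$ define the final gap $g_u=1-\langle u,\lambda^\infty\rangle\ge0$. Let $\mathcal B=\{u:g_u\le\eta\}$, and let $B\subset S^c$ be the corresponding set of indices. Each index occurs in $\mathcal B$ with at most one sign. Suppose for contradiction that $|B|\ge\kappa n$.

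**Step 2: Two Sign Constraints.** Fix $t$ and write $w=w(t)$. Since $\bar\lambda(t)\in\mathcal C$,
$$\langle u,w\rangle+g_u=1-\langle u,\bar\lambda(t)\rangle\ge0. \tag{11}$$
Define $\gamma_{\pm x_i}=\int_t^\infty(\bar\beta_i)_\pm\ge0$, using positive and negative parts. Then
$$Pw=-P\sum_u\gamma_uu,\qquad\sum_u\gamma_ug_u\le\tfrac12\|w\|^2. \tag{12}$$
The identity follows from $w=\int_t^\infty X(\beta^*-\bar\beta)$. For the inequality, note that
$$-\tfrac12\tfrac d{dt}\|w\|^2=\sum_i(x_i^\top\lambda^\infty-x_i^\top\bar\lambda)(\beta_i^*-\bar\beta_i).$$
Every term is nonnegative by (3). For $i\notin S$ the term equals $(\bar\beta_i)_+g_{x_i}+(\bar\beta_i)_-g_{-x_i}$. Integrating over $[t,\infty)$ gives (12).

**Step 3: A Family of Test Vectors.** Let $b=\lambda^\infty-\lambda^\circ$. By Lemma A.3(b),
$$Pb=b,\qquad\|b\|\le C\sqrt n,\qquad\langle u,b\rangle\ge c_0-g_u\quad(u\in\mathcal A).$$
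For $p\in\mathbb R^{\mathcal A}$ with $p\ge\mathbf 1_{\mathcal B}$, define
$$v(p)=P\sum_up_uu,\qquad\Phi_K(p)=\tfrac12\|v(p)-b\|^2+K\sum_up_ug_u .$$
The lower bound on $\langle u,b\rangle$ gives
$$c_0\|p\|_1\le\langle v(p),b\rangle+\sum_up_ug_u. \tag{13}$$
Hence $\Phi_{K_l}$ has bounded sublevel sets, and it attains its minimum $V_l$ at some $p^l$. Evaluating at $p=\mathbf 1_{\mathcal B}$ and using $K_l\eta\le1$ gives $0\le V_l\le Cn$.

By first-order optimality of $p^{l-1}$,
$$V_l\ge\Phi_{K_{l-1}}(p^l)\ge V_{l-1}+\tfrac12\|v(p^l)-v(p^{l-1})\|^2 .$$
Summing over $l$ shows that some $l$ has $\|v(p^l)-v(p^{l-1})\|\le C\zeta\sqrt n$. Fix this $l$ and write
$$K=K_{l-1},\qquad K'=K_l,\qquad v=v(p^{l-1}),\qquad p'=p^l,\qquad v'=v(p').$$

From $V_l\le Cn$ we get $\sum_up_u'g_u\le Cn/K'$ and $\|v'\|\le C\sqrt n$. By (13), $\|p'\|_1\le Cn$. Decompose
$$\sum_up_u'u=v'+X_Sf .$$
Let $h$ have $h_S=-f$ and $h_i=p'_{x_i}-p'_{-x_i}$ for $i\notin S$. Then $Xh=v'$, so Lemma A.3(a) gives $\|f\|\le C\sqrt n$.

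**Step 4: The Main Inequality.** Let $t$ be one of $t_{l,1},\dots,t_{l,J}$. Increasing a coordinate of $p^{l-1}$ preserves feasibility, so optimality gives $\langle u,v-b\rangle+Kg_u\ge0$. Hence $\langle u,v\rangle\ge c_0-2Kg_u$. Since $Pv=v$, (12) yields
$$\langle v,w\rangle=-\sum_u\gamma_u\langle u,v\rangle\le-c_0\|\gamma\|_1+K\|w\|^2 .$$
On the other hand, (11) and $p'\ge\mathbf 1_{\mathcal B}$ give
$$\|X_B^\top w\|_1\le\sum_up_u'\big(\langle u,w\rangle+2g_u\big)\le\langle v',w\rangle+\langle f,e(t)\rangle+Cn/K'.$$
Adding the two inequalities,
$$c_0\|\gamma\|_1+\|X_B^\top w\|_1\le\langle v'-v,w\rangle+K\|w\|^2+Cn/K'+\langle f,e(t)\rangle. \tag{14}$$

Each of the first three terms on the right is at most $C\zeta\sqrt n\,\|w\|$. For the first, this is the choice of $l$. For the other two, use (9), (10) and $\ell(t)\sqrt n\le\|e(t)\|\le C\|w\|$.

**Step 5: Choice of the Time.** Let $\hat e_j=e(t_{l,j})/\|e(t_{l,j})\|$. For $j<j'$, (9) and (10) give
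$$|\langle\hat e_j,\hat e_{j'}\rangle|\le\|\hat e_j\|_\infty\sqrt{\|\hat e_{j'}\|_0}\le\frac{2\,\omega(t_{l,j'})}{\ell(t_{l,j})}\le2\zeta^2 .$$
The average of the $\hat e_j$ therefore has squared norm at most $1/J+2\zeta^2\le3\zeta^2$. The vector $f$ does not depend on $j$, so some $j$ has $\langle f,\hat e_j\rangle\le2\zeta\|f\|$.

At $t=t_{l,j}$, the last term of (14) is then also at most $C\zeta\sqrt n\,\|w\|$. We obtain
$$\|\gamma\|_1+\|X_B^\top w\|_1\le C\zeta\sqrt n\,\|w\|,\qquad w\ne0,\qquad\|X_S^\top w\|_0\le\zeta^2n\le\nu n .$$
Choose $\zeta$ with $C\zeta<\nu$. This contradicts Lemma A.5, applied to the vector $(\gamma_{x_i}-\gamma_{-x_i})_{i\notin S}$, whose $\ell_1$ norm is at most $\|\gamma\|_1$. ∎

### A.4 Proof of Theorem 4.2

We show that the dual path follows the line $\mu(t)=\lambda^\infty+t\,r^{\rm o}$, and then recover the coefficients from it. Fix a small $\zeta\in(0,1/4)$. The constants $C$ do not depend on $\zeta$ or on the parameters chosen next.

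**Step 1: Choice of Parameters.** Given $(S,X_S,\xi)$, the variables $x_i^\top r^{\rm o}$ with $i\notin S$ are i.i.d. centered Gaussians, with variance at most $C\sigma^2$ w.h.p. For any real numbers $Z_i$, any set $G$ and any $M>0$,
$$\sum_{i\in G}Z_i^2\le|G|M^2+\sum_iZ_i^2\mathbf 1\{|Z_i|>M\}.$$
By the law of large numbers, there is $\kappa\in(0,\zeta]$, independent of $\sigma$, such that w.h.p.
$$\|X_G^\top r^{\rm o}\|\le\zeta^2\sigma\sqrt n\quad\text{for all }G\subset S^c\text{ with }|G|\le2\kappa n. \tag{15}$$

Take $\eta$ from Theorem 6.2, and let $G(\lambda)=\{i\notin S:|x_i^\top\lambda|\ge1-\eta/2\}$. That theorem gives
$$|G(\lambda)|\le\kappa n+C\|\lambda-\lambda^\infty\|^2/\eta^2 .$$
We use $G(\lambda)$ only at points with $\|\lambda-\lambda^\infty\|\le C\tau\sqrt n$. Take $\tau\le1$ so small that $|G(\lambda)|\le2\kappa n$ at all such points.

Put $t_0=\tau/\sigma$ and $t_1=\zeta t_0$. Take $\sigma$ so small that
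$$\omega(t_1/2)\le\zeta\tau,\qquad W(\sqrt\sigma)+\sigma\le\zeta^4\tau^2 .$$
Finally, using Lemma A.4, take $\alpha$ so small that $\chi_\alpha\le\min(\eta/2,\zeta\sigma)$ and
$$\|\lambda_\alpha(t)-\lambda_0(t)\|\le\zeta\tau\sqrt n\qquad(0\le t\le2t_0). \tag{16}$$

**Step 2: Rough Bounds.** For $t\ge t_1/2$, (4) and Lemma A.6 give
$$\|\lambda_0(t)-\lambda^\infty\|\le\zeta\tau\sqrt n+t\|\xi\|\le C\sigma t\sqrt n. \tag{17}$$
Let $t\in[t_1,2t_0]$, and write $\beta=\beta_0(t)$ and $s=X^\top\lambda_0(t)$. Lemma A.2 with $\Delta=t/2$ gives $\|r_0(t)\|\le C\sigma\sqrt n$. Parts (d) and (a) of Lemma A.3 then give
$$\|\beta-\beta^*\|\le C\sigma\sqrt n,\qquad\|\beta^{\rm o}-\beta^*\|\le C\sigma\sqrt n. \tag{18}$$
Counting the entries with $|\beta_i^*|\le\sqrt\sigma$ separately,
$$\#\{i\in S:z_i\beta_i\le0\}\le\big(2W(\sqrt\sigma)+C\sigma\big)n\le C\zeta^4\tau^2n. \tag{19}$$
All other $i\in S$ have $s_i=z_i$. So $\|s_S-z_S\|\le C\zeta^2\tau\sqrt n$.

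**Step 3: The Dual Path Follows the Line.** Let $D=\lambda_0-\mu$. Then $\dot D=X(\beta^{\rm o}-\beta)$, and
$$\tfrac12\tfrac d{dt}\|D\|^2=\sum_i(s_i-x_i^\top\mu)(\beta_i^{\rm o}-\beta_i).$$

For $i\in S$ we have $x_i^\top\mu=z_i$. By (3) and Step 2, these terms sum to at most
$$\langle s_S-z_S,\ \beta_S^{\rm o}-\beta_S^*\rangle\le C\zeta^2\tau\sigma n .$$

For $i\notin S$ the term equals $\beta_ix_i^\top\mu-|\beta_i|$. It is nonpositive unless $i\in G(\mu(t))$. It is always at most $t|\beta_i||x_i^\top r^{\rm o}|$, because $|x_i^\top\lambda^\infty|\le1$. By (15) and (18), these terms also sum to at most $C\zeta^2\tau\sigma n$.

By (17), $\|D(t_1)\|\le C\zeta\tau\sqrt n$. Integrating over an interval of length at most $2\tau/\sigma$ and using (16), we obtain
$$\|\lambda_\alpha(t)-\mu(t)\|\le C\zeta\tau\sqrt n\qquad(t_1\le t\le2t_0). \tag{20}$$

**Step 4: Return to the Coefficients.** Apply Lemma A.2 to $\lambda_\alpha$ at $t_0$ with $\Delta=t_0/2$. By (20), $\|r_\pm-r^{\rm o}\|\le C\zeta\sigma\sqrt n$. Hence $\|r_-\|^2-\|r_+\|^2\le C\zeta\sigma^2n$. For $h=\beta_\alpha(t_0)-\beta^{\rm o}$, it follows that
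$$\|Xh\|=\|r_\alpha(t_0)-r^{\rm o}\|\le C\sqrt\zeta\,\sigma\sqrt n .$$

By (5), $|h_i|\le\chi_\alpha$ for every $i$ outside $S\cup G(\lambda_\alpha(t_0))$. So $\|h_{S^c}\|_1\le\sqrt{2\zeta n}\,\|h\|+\zeta\sigma n$. Lemma A.3(a) now gives
$$\|h\|\le C\sqrt\zeta\,\|h\|+C\sqrt\zeta\,\sigma\sqrt n .$$
For small $\zeta$, this implies $\|h\|\le\varepsilon\sigma\sqrt n$.

The false features of $\beta_0(t_0)$ lie in $G(\lambda_0(t_0))$, which has at most $2\zeta n$ elements. The missed true features are bounded by (19). This proves the statement on the support. ∎

### A.5 Proof of Theorem 4.3

The row space of $X$ has the same law as the kernel of a standard Gaussian $(n-m)\times n$ matrix $Y$. We have $\mathcal S\subset\mathcal D^\circ$ and
$$\mathrm{sd}(\mathcal D^\circ)/n\to1-\psi(\rho)<1-\delta .$$
By Gordon's theorem, w.h.p. $\|Ys\|\ge c\sqrt n\|s\|$ on $\mathcal S$. Also $\|Y\|\le3\sqrt n$, and $\|s\|\ge\sqrt{|S|}$ on $\mathcal S$. Hence w.h.p.
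$$\operatorname{dist}(X^\top\lambda,\mathcal S)\ge c\sqrt n\quad\text{for all }\lambda. \tag{21}$$

Let $a\in(0,1)$ and $\chi_\alpha\le a$. Suppose that $\beta=\beta_\alpha(t)$ satisfies $\|\beta-\beta^*\|\le a^2\sqrt n$. Let $\tilde s$ be $X^\top\lambda_\alpha(t)$ with its entries clipped to $[-1,1]$. By (5), clipping moves the vector by at most $a\|\beta\|\le Ca\sqrt n$.

All but $(2W(2a)+a^2)n$ indices of $S$ satisfy $|\beta_i^*|>2a$ and $|\beta_i-\beta_i^*|\le a$. For these indices, (5) gives $|\tilde s_i-z_i|\le a$. Therefore
$$\operatorname{dist}(X^\top\lambda_\alpha(t),\mathcal S)\le C\big(a+\sqrt{W(2a)}\big)\sqrt n .$$
For a small fixed $a$, this contradicts (21). ∎

### A.6 Proof of Theorem 4.4

Call an instance $(X,\beta^*,\xi)$ *successful* if some $\hat\beta\in\mathcal P(R_n)$ satisfies $\|\hat\beta-\beta^{\rm o}\|\le c_1\sigma\sqrt n$. For any fixed $M$, we couple $M$ instances so that w.h.p. at most one is successful.

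**The Coupling.** For an instance, let $g=X^\top r^{\rm o}$, which vanishes on $S$. The flip $(x_i,\beta_i^*)\mapsto(-x_i,-\beta_i^*)$ preserves the law of the instance, because $\pi$ is symmetric. It fixes $y$ and $r^{\rm o}$, and it changes the sign of $g_i$.

Take $M$ independent instances and one further independent uniform vector $\varsigma\in\{\pm1\}^n$. In each instance, multiply $(x_i,\beta_i^*)$ by $\varsigma_i\operatorname{sign}(\beta_i^*+g_i)$, where here $\operatorname{sign}(0)=1$. These multipliers are uniform and independent of that instance, so its law is unchanged. Afterwards, $\varsigma_i\beta_i^*\ge0$ and $\varsigma_ig_i\ge0$ in every instance.

Consider two distinct instances, the second marked by primes. W.h.p.
$$\langle g,\ \beta^{*\prime}-\beta^*\rangle=\sum_{i\notin S}|g_i||\beta_i^{*\prime}|\ge c\sigma n. \tag{22}$$
Indeed, the absolute values are those of the original independent instances. There the $g_i$ with $i\notin S$ are conditionally i.i.d. Gaussians, with variance $\|r^{\rm o}\|^2/m\to\sigma^2(1-\rho/\delta)$. So (22) follows from the law of large numbers.

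**At Most One Success.** Suppose that both instances are successful, with witnesses $\hat\beta$ and $\hat\beta'$ ordered so that $R_n(\hat\beta')\le R_n(\hat\beta)$. The segment between them lies in $\{R_n\le R_n(\hat\beta)\}$. The optimality of $\hat\beta$ gives
$$\langle X^\top(y-X\hat\beta),\ \hat\beta'-\hat\beta\rangle\le0. \tag{23}$$

Let $c_1,\sigma\le1$. The first factor in (23) is within $Cc_1\sigma\sqrt n$ of $g$, and $\|g\|\le C\sigma\sqrt n$. By (2), the second factor is within $C\sigma\sqrt n$ of $\beta^{*\prime}-\beta^*$. By (22), the inner product is at least
$$c\sigma n-C(c_1+\sigma)\sigma n .$$
This is positive for small $c_1$ and $\sigma$, which contradicts (23).

Thus the success probability is at most $1/M+o(1)$. The constants $c_1,\sigma_1$ do not depend on $M$, so this probability tends to zero. ∎
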